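# A short convergence proof for the nonmonotone inexact MFR method for symmetric nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zou and Zhang [7] introduced a nonmonotone inexact modified Fletcher-Reeves (MFR) method for a system $F(x)=0$ with symmetric Jacobian. For $f=\frac12\|F\|^2$, they showed that an infinite run of the method satisfies $\liminf_{k\to\infty}\|\nabla f(x_k)\|=0$, provided that a suitable level set of $f$ is bounded and the Jacobian is Lipschitz continuous near that set. We give a shorter, self-contained proof under the same assumptions. If the conclusion failed, the gradient errors would be square summable, like the steps. One inequality, read off from the last rejected trial step, then gives a contradiction. No separate lower bound for the stepsize and no upper bound for the approximate gradient are needed.

**Keywords.** Symmetric nonlinear equations; MFR method; inexact gradient; nonmonotone line search; global convergence.

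**AMS subject classification 2010.** 90C30, 65K05.

## 1 Introduction

Let $F:R^n\to R^n$ be continuously differentiable, with a Jacobian $J(x)$ that is symmetric at every point. This note concerns the system

$$F(x)=0 \tag{1.1}$$

and its merit function $f(x)=\frac12\|F(x)\|^2$, where $\|\cdot\|$ is the Euclidean norm. Symmetry gives $\nabla f(x)=J(x)F(x)$, so the gradient can be approximated by a single difference of values of $F$.

Li and Fukushima [4] exploited this fact in a BFGS method for (1.1) with a nonmonotone line search. The MFR method was designed by Zhang, Zhou and Li [6] for unconstrained optimization, and Li and Wang [5] adapted it to (1.1). Zou and Zhang [7] combined the direction of [6] with the approximate gradient and the line search of [4]. We recall their method.

Write $F_k=F(x_k)$, $J_k=J(x_k)$ and $s_k=x_{k+1}-x_k$. The approximate gradient and the search direction are

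$$g_k=\frac{F(x_k+\alpha_{k-1}F_k)-F_k}{\alpha_{k-1}}, \tag{1.2}$$

$$d_0=-g_0,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1}\quad(k\ge1), \tag{1.3}$$

where

$$\theta_k=\frac{d_{k-1}^T(g_k-g_{k-1})}{\|g_{k-1}\|^2},\qquad \beta_k=\frac{\|g_k\|^2}{\|g_{k-1}\|^2}. \tag{1.4}$$

The stepsize $\alpha_k$ is the largest $\alpha\in\{1,r,r^2,\dots\}$ for which

$$f(x_k+\alpha d_k)\le(1+\eta_k)f(x_k)-\sigma_1\|\alpha d_k\|^2-\sigma_2\|\alpha F_k\|^2. \tag{1.5}$$

**Algorithm 1** (Zou and Zhang [7]).

**Step 0.** Fix $x_0\in R^n$, positive numbers $\sigma_1,\sigma_2,\alpha_{-1}$, a ratio $r\in(0,1)$, and positive numbers $\eta_k$ with $\sum_{k\ge0}\eta_k\le\eta<\infty$. Start with $k=0$.

**Step 1.** Form $g_k$ and $d_k$ from (1.2)-(1.4).

**Step 2.** Find $\alpha_k$ by backtracking on (1.5).

**Step 3.** Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

As in [7], the convergence theorem concerns an infinite run. In such a run every $g_k$ is nonzero, since (1.4) divides by its norm at the next iteration. Hence $F_k\ne0$ and $\eta_kf(x_k)>0$, and by continuity the backtracking is finite.

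The only proof of the theorem known to us is that of [7]. It first shows that the effect of the gradient error on the slope along $d_k$ tends to zero. It then derives a lower bound for $\alpha_k$ and inserts that bound in a series. We bypass these steps by keeping the error in the estimate and using its square summability.

Section 2 contains the complete proof and uses no result from the literature. Section 3 compares it with the earlier proof and credits the ideas on which it draws.

## 2 Global convergence

The hypotheses are those of [7].

**Assumption 1.**

(i) The set $\Omega=\{x\mid f(x)\le e^\eta f(x_0)\}$ is bounded.

(ii) The Jacobian $J$ is Lipschitz continuous on a neighborhood $N$ of $\Omega$.

Since $\Omega$ is compact, $F$ and $J$ are bounded on it, and there is a $\delta>0$ such that $N$ contains the closed ball of radius $\delta$ about each point of $\Omega$. Uniformly for $x\in\Omega$ and $\|h\|\le\delta$, we therefore have

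$$F(x+h)=F(x)+J(x)h+O(\|h\|^2), \tag{2.1}$$

$$f(x+h)=f(x)+\nabla f(x)^Th+O(\|h\|^2). \tag{2.2}$$

Indeed, the remainder in (2.1) is $\int_0^1\big(J(x+th)-J(x)\big)h\,dt$, and (2.2) follows by taking half the squared norm of (2.1).

**Lemma 2.1.** *All iterates lie in $\Omega$, and $\sum_{k\ge0}\big(\|s_k\|^2+\alpha_k^2\|F_k\|^2\big)<\infty$.*

**Proof.** By (1.5), $f(x_k)\le f(x_0)\prod_{i<k}(1+\eta_i)\le e^\eta f(x_0)$. Summing (1.5) over the accepted steps then gives

$$\sum_{k\ge0}\big(\sigma_1\|s_k\|^2+\sigma_2\alpha_k^2\|F_k\|^2\big)\le f(x_0)+\eta e^\eta f(x_0).\qquad\square$$

**Lemma 2.2.** *The vectors $u_k=-d_k/\|g_k\|^2$ satisfy*

$$g_k^Tu_k=1\quad(k\ge0),\qquad \|u_k\|^2\le\|u_{k-1}\|^2+\|g_k\|^{-2}\quad(k\ge1).$$

**Proof.** In terms of $u_k$, formulas (1.3) and (1.4) read

$$u_k=u_{k-1}+\theta_k\frac{g_k}{\|g_k\|^2},\qquad \theta_k=(g_{k-1}-g_k)^Tu_{k-1}.$$

Hence $g_k^Tu_k=g_{k-1}^Tu_{k-1}=\dots=g_0^Tu_0=1$. The component of $u_k$ along $g_k$ thus has length $1/\|g_k\|$, while its component orthogonal to $g_k$ is the same as that of $u_{k-1}$. The inequality follows from Pythagoras' theorem. $\square$

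**Theorem 2.1.** *Under Assumption 1, every infinite sequence $\{x_k\}$ produced by Algorithm 1 satisfies*

$$\liminf_{k\to\infty}\|\nabla f(x_k)\|=0.$$

**Proof.** Suppose instead that $\|\nabla f(x_k)\|\ge2\tau>0$ for all large $k$. Below, $k$ is large and all constants are positive and independent of $k$.

Since $\nabla f(x_k)=J_kF_k$ and $J_k$ is bounded, $\|F_k\|$ is bounded away from zero. Lemma 2.1 therefore gives

$$\sum_{k}\big(\|s_k\|^2+\alpha_k^2\big)<\infty. \tag{2.3}$$

In particular, $s_k\to0$ and $\alpha_k\to0$. As $F_k$ is bounded, we may take $h=\alpha_{k-1}F_k$ in (2.1), which yields

$$g_k=\nabla f(x_k)+O(\alpha_{k-1}). \tag{2.4}$$

Thus $\|g_k\|\ge\tau$, and Lemma 2.2 gives $\|u_k\|^2=O(k)$. Also $\|g_k\|\|u_k\|\ge g_k^Tu_k=1$, so $\|d_k\|\ge\|g_k\|\ge\tau$ and hence $\alpha_k\le\|s_k\|/\tau$.

Because $\alpha_k<1$, the trial stepsize $\alpha_k/r$ failed the test (1.5). Hence

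$$f(x_k)-f(x_k+s_k/r)<r^{-2}\big(\sigma_1\|s_k\|^2+\sigma_2\alpha_k^2\|F_k\|^2\big)\le C_1\|s_k\|^2.$$

By (2.2) with $h=s_k/r$, it follows that $-\nabla f(x_k)^Ts_k\le C_2\|s_k\|^2$. Since $s_k$ is a negative multiple of $u_k$, this says $\nabla f(x_k)^Tu_k\le C_2\|s_k\|\|u_k\|$. Adding the error term from (2.4), we obtain

$$1=g_k^Tu_k\le C_3\big(\|s_k\|+\alpha_{k-1}\big)\|u_k\|. \tag{2.5}$$

As $\|u_k\|^2=O(k)$, this forces $(\|s_k\|+\alpha_{k-1})^2\ge C_4/k$, which contradicts (2.3). $\square$

## 3 Comparison with the earlier proof

The two lemmas are not new, and their proofs are included so that the argument is complete. Lemma 2.1 is the basic property of the line search of [4]. Lemma 2.2 is the descent identity and growth estimate for the MFR direction from [6, 7]. Here it is obtained by an orthogonal decomposition, in the spirit of the projected directions of Cheng [3]. The estimate (2.4) also appears in [7].

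Contradicting a convergent series by linear growth of $\|u_k\|^2$ is the classical approach to the Fletcher-Reeves method, due to Zoutendijk [8] and Al-Baali [1]. Gradient errors controlled by square-summable stepsizes are familiar from Bertsekas and Tsitsiklis [2].

The simplification lies in (2.5), where the gradient error and the step length enter in the same way and are handled together by (2.3). This removes the following parts of the proof in [7]:

- the two cases for $\limsup\alpha_k$;
- the upper bound for $\|g_k\|$ in [7, (2.13)];
- the second use of the recursion for $d_k$, which serves there to prove $(g_k-\nabla f(x_k))^Td_k\to0$;
- the stepsize bounds [7, (2.16) and (2.17)];
- the passage from those bounds to the series $\sum_k\|d_k\|^2/(\|d_k\|^2+C)^2$, and the estimate of that series.
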